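\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\diag}{\operatorname{diag}}

\title{Faithfulness to Covariance Graphs Is Undecidable\\ for Gaussian Moving Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability distribution is faithful to its covariance graph if it has no independencies other than those that the graph represents. Almost every Gaussian moving average is faithful. We prove that, for every fixed order $q\ge 10^7$, no algorithm can decide whether a univariate Gaussian moving average with given rational coefficients is faithful. The same holds for stable Gaussian autoregressions with positive rational coefficients, with respect to their concentration graphs and to their causal graphs. It is even undecidable whether two consecutive variables are independent given some finite set of other variables. It follows that no sound effective proof system certifies all the faithful processes, and that the smallest conditioning set revealing unfaithfulness has no computable bound.
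\end{abstract}

\noindent\textbf{Keywords:} covariance graphs, concentration graphs, faithfulness, time series, undecidability.

\section{Introduction}\label{sec:intro}

Covariance graphs record which pairs of random variables are marginally dependent \cite{CW}. The oldest example is the moving average of order $q$, whose covariance graph typically joins every two time points at distance at most $q$. Independencies can be read from a covariance graph with the criterion in \cite{BR,Kau}, and dependencies with the single path criterion of Pe\~na \cite{Pena}. The statements that neither criterion settles are usually settled by assuming faithfulness, which declares all of them to be dependencies. In this paper, we show that this assumption cannot be checked, even by someone who knows the distribution exactly. Specifically, consider the stationary processes
\begin{equation}\label{eq:models}
\MA(\phi):\ U_t=E_t-\sum_{k=1}^q\phi_kE_{t-k},
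\qquad\qquad
\AR(\phi):\ U_t=\sum_{k=1}^q\phi_kU_{t-k}+E_t,
\end{equation}
where the $E_t$ are independent standard Gaussian variables, and $\phi_1,\dots,\phi_q$ are positive rational numbers with sum less than one. We prove that, for every fixed $q\ge10^7$, it is undecidable whether $\MA(\phi)$ is faithful to its covariance graph. It is also undecidable whether $\AR(\phi)$ is faithful to its concentration graph or to its causal graph.

The question arises from \cite{Pena}. That work proves that almost every Gaussian distribution that is Markov with respect to a covariance graph is faithful to it. It then warns that this says nothing about the particular distribution at hand, whose parameters may be finely tuned. It also proves that faithfulness is automatic when the graph is a forest (see \cite{MR} for the Gaussian case), which covers moving averages of order one. One would like to complete the picture with a test that recognizes the finely tuned parameters. For finitely many Gaussian variables, inspecting all the almost principal minors is such a test. A moving average still has finitely many parameters, and each of its independence statements is still the vanishing of a rational determinant. Our result is that there is nevertheless no test.

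Most previous work on faithfulness either measures the set of unfaithful parameters \cite{Meek,Pena,Uhler}, studies its algebraic structure \cite{DHHM}, or gives sufficient conditions such as total positivity \cite{Fallat}. The closest undecidability results that we know of are those of Li \cite{Li} and K\"uhne and Yashfe \cite{KY} on the implication problem for conditional independence. They quantify over all the discrete distributions, with sample spaces of unbounded size. The corresponding Gaussian problem is decidable \cite{Boege}. Here, in contrast, there is a single Gaussian distribution, it is given explicitly, and the number of its parameters is fixed. The difficulty does not lie in the infinite graph either. Separation is trivial in our graphs, and it can be decided in general time series graphs \cite{Ger}. Our reduction starts from the Post correspondence problem. Encoding that problem in products of matrices goes back to \cite{Pat}, and we borrow the encoding by rotations and quaternions from \cite{BJKP,BP}. These works are free to choose which products may be formed. We have no such freedom, because every finite set of time points may be conditioned on, and a covariance chosen for one pair of time points is imposed on all its translates. The main task is thus to rule out every unintended cancellation, and to do so with rational parameters.

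The result bears on causal discovery from time series, where faithfulness to the infinite graph is a standard assumption \cite{Runge}. Constraint-based methods define two variables to be adjacent when no conditioning set renders them independent. We show that this relation is not computable from the coefficients of the process. In particular, the weaker assumption of adjacency faithfulness \cite{RSZ} is undecidable too.

Section \ref{sec:prelim} fixes the notation and states the results that we use. Section \ref{sec:processes} translates faithfulness into a property of a banded Toeplitz matrix. Section \ref{sec:dep} shows that, in a certain region of the parameter space, every violation of faithfulness yields one between two consecutive variables. Section \ref{sec:indep} shows that violations of the latter kind encode the Post correspondence problem, and proves the main theorem. Section \ref{sec:discussion} discusses its scope. Appendix A passes from rational autocovariances to rational coefficients.

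\section{Preliminaries}\label{sec:prelim}

All our graphs have node set $\ZZ$, and all our distributions are those of Gaussian processes $U=(U_t)_{t\in\ZZ}$. Juxtaposition of sets denotes their union, and we identify an integer with the corresponding singleton. For finite disjoint sets $X,Y,Z\subseteq\ZZ$, we write $X\perp Y\mid Z$ if $U_X$ and $U_Y$ are independent given $U_Z$.

An undirected graph, read as a \emph{covariance graph}, represents $X\perp Y\mid Z$ if every path from $X$ to $Y$ leaves $XYZ$. Read as a \emph{concentration graph}, it represents this statement if every such path meets $Z$. A directed acyclic graph (DAG) represents it if every such path in the moral graph of the ancestors of $XYZ$ meets $Z$ \cite{Lau}. A process is \emph{faithful} to a graph if the statements that hold in the process are exactly those that the graph represents.

Let $G_q$ be the undirected graph in which $s$ and $t$ are adjacent iff $1\le|s-t|\le q$. Let $\vec G_q$ be the DAG obtained by directing its edges forward in time. Two elements $a<b$ of a set $S\subseteq\ZZ$ are \emph{connected in $S$} if $G_q$ has a path between them with all its nodes in $S$. Equivalently, consecutive elements of $S\cap[a,b]$ differ by at most $q$.

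An \emph{instance} consists of five pairs $(\omega_j,\omega'_j)$ of words over a two-letter alphabet. A \emph{solution} of length $r\ge1$ is a sequence $j_1,\dots,j_r$ such that $\omega_{j_1}\cdots\omega_{j_r}=\omega'_{j_1}\cdots\omega'_{j_r}$. We use the following three results.
\begin{itemize}
\item[R1.] It is undecidable whether an instance has a solution \cite{Neary}.
\item[R2.] For every prime $m$, there are $m$ integers in $[1,m^3]$ such that different multisets of three of them have different sums \cite{BC}. In particular, different ordered pairs of distinct elements have different differences.
\item[R3.] A positive definite rational quadratic form in at least four variables represents every positive rational number over $\mathbb{Q}$ \cite[Chapter IV]{Serre}.
\end{itemize}

Matrices indexed by subsets of $\ZZ$ are regarded as operators on $\ell^2$, and $O(\cdot)$ refers to their operator norm. We write $M_{X,Y}$ for the submatrix of $M$ with rows $X$ and columns $Y$.

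\section{Moving Averages and Autoregressions}\label{sec:processes}

Let $\Phi_q$ be the set of vectors $\phi\in\RR^q$ with positive entries and sum less than one. Given $\phi\in\Phi_q$, put $\theta=(\theta_0,\dots,\theta_q)=(1,-\phi_1,\dots,-\phi_q)$, and put $\theta_k=0$ for all other $k$. Define
\[
\gamma_h=\sum_k\theta_k\theta_{k+h}\quad(h\ge0),
\qquad\qquad
w(h)=-\gamma_h/\gamma_0\quad(h\ge1).
\]
We call $w(h)$ the \emph{weight} of the lag $h$. It is zero for $h>q$. The Toeplitz matrix $\Gamma=(\gamma_{|s-t|})$ has symbol $|\sum_k\theta_ke^{\mathrm{i}kx}|^2$, which is bounded away from zero. It is the covariance matrix of $\MA(\phi)$ and the inverse of the covariance matrix of $\AR(\phi)$. Hence, if $\gamma_1,\dots,\gamma_q$ are nonzero, then $G_q$ is both the covariance graph of $\MA(\phi)$ and the concentration graph of $\AR(\phi)$. The causal graph of $\AR(\phi)$ is $\vec G_q$.

Write $\Gamma=\gamma_0(I-W)$, so that $W$ has zero diagonal and $W_{s,t}=w(|s-t|)$ for $s\ne t$. For $S\subseteq\ZZ$, let
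\[
g_S=(I-W_{S,S})^{-1}.
\]
For finite $Z$, the formula for the inverse of a block matrix gives
\begin{equation}\label{eq:dictionary}
\begin{aligned}
a\perp b\mid Z\ \text{ in }\MA(\phi)&\iff g_{abZ}(a,b)=0,\\
a\perp b\mid Z\ \text{ in }\AR(\phi)&\iff g_{\ZZ\setminus Z}(a,b)=0.
\end{aligned}
\end{equation}

\begin{definition}
A \emph{cancellation in $S$} is a pair $a<b$ that is connected in $S$ and satisfies $g_S(a,b)=0$.
\end{definition}

\begin{lemma}\label{lem:dictionary}
Assume that $\gamma_1,\dots,\gamma_q$ are nonzero. Then $\MA(\phi)$ is faithful to its covariance graph iff there is no cancellation in any finite set. Moreover, $\AR(\phi)$ is faithful to its concentration graph iff it is faithful to its causal graph, iff there is no cancellation in any cofinite set.
\end{lemma}

\begin{proof}
In a Gaussian process and in each of the undirected criteria, $X\perp Y\mid Z$ is equivalent to $a\perp b\mid Z$ for all $a\in X$ and $b\in Y$. As a covariance graph, $G_q$ represents $a\perp b\mid Z$ iff $a$ and $b$ are not connected in $abZ$. As a concentration graph, it does so iff they are not connected in $\ZZ\setminus Z$. If $a$ and $b$ are not connected in $S$, then $g_S(a,b)=0$ because $g_S$ is block diagonal. The claims on undirected graphs now follow from \eqref{eq:dictionary}.

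In $\vec G_q$, the ancestors of a finite set form a half-line, and their moral graph is the subgraph of $G_q$ induced by that half-line. Whether $a<b$ are connected in a set depends only on its intersection with $[a,b]$. Thus, $\vec G_q$ and the concentration graph $G_q$ represent the same statements.
\end{proof}

The usual measure-theoretic argument \cite{Meek,Pena} applies to these processes.

\begin{theorem}\label{the:generic}
For Lebesgue almost every $\phi\in\Phi_q$, both $\MA(\phi)$ and $\AR(\phi)$ are faithful to their graphs.
\end{theorem}

\begin{proof}
If all the $\phi_k$ equal the same small number, then $w(1),\dots,w(q)$ are positive and $\|W\|<1$. In that case $g_S=\sum_{k\ge0}(W_{S,S})^k$ is positive at every connected pair. Hence $\gamma_1,\dots,\gamma_q$, and $g_S(a,b)$ for connected $a,b$, are real analytic functions on the convex set $\Phi_q$ that do not vanish identically. Their zero sets are null, and there are only countably many finite or cofinite sets $S$.
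\end{proof}

The proof shows that small positive weights never cancel, a form of the faithfulness of totally positive distributions \cite{Fallat}. In the processes constructed below, all the weights are small and only $w(1)$ is negative.

\section{Reading Dependencies}\label{sec:dep}

Once a weight is negative, distant variables are joined by many paths of both signs. Expanding $g_S(a,b)$ in powers of the weights does not show that it is nonzero, because the relative error grows with $b-a$. The following theorem controls all distances at once.

\begin{theorem}\label{the:local}
Let $q\ge4$ and $0<c_1\le c_2$. The following holds for every sufficiently small $\eps>0$. Assume that
\begin{equation}\label{eq:region}
c_1\eps\le w(h)\le c_2\eps\quad(2\le h\le q),\qquad |w(1)|\le2\eps^2,\qquad w(q-1)w(q)\ge9\eps^2 .
\end{equation}
If there is a cancellation in a set $S\subseteq\ZZ$, then there is one of the form $s,s+1$ in the same set.
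\end{theorem}

\begin{proof}
The implied constants in this proof depend only on $q,c_1,c_2$. Note that $W=O(\eps)$, and thus $g_Y=I+O(\eps)$ for every $Y\subseteq\ZZ$.

Choose a cancellation $a<b$ in $S$ with $b-a$ minimal, and assume for a contradiction that $b-a\ge2$. Let $N=S\cap[a,b]$. Consecutive elements of $N$ differ by at most $q$. Moreover,
\begin{equation}\label{eq:nocut}
\text{the predecessor and the successor in $N$ of any $t\in N\setminus ab$ differ by at most $q$.}
\end{equation}
Otherwise, $a$ and $b$ would not be connected in $S\setminus t$, so that
\[
0=g_{S\setminus t}(a,b)=g_S(a,b)-\frac{g_S(a,t)\,g_S(t,b)}{g_S(t,t)} .
\]
Then $a,t$ or $t,b$ would be a shorter cancellation. This step is an instance of weak transitivity.

We compute $g_S(a,b)$ by Gaussian elimination. We eliminate $S\setminus N$ first, and then the elements of $N$ in increasing order. When $s\in N$ is reached, the set already eliminated is $Y=S\setminus[s,b]$. The pivot and the multipliers for $t\in N$ with $t>s$ are
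\[
d(s)=1-W_{s,Y}\,g_Y\,W_{Y,s},\qquad\quad
\ell(s,t)=\frac{w(t-s)+W_{s,Y}\,g_Y\,W_{Y,t}}{d(s)} .
\]
Therefore $g_S(a,b)=\alpha(b)/d(b)$, where
\begin{equation}\label{eq:alpha}
\alpha(a)=1,\qquad\quad \alpha(t)=\sum_{s\in N,\ s<t}\alpha(s)\,\ell(s,t)\quad(t\in N,\ t>a).
\end{equation}
The multipliers have three properties.
\begin{itemize}
\item If $t-s>q$, then $\ell(s,t)=0$. Indeed, the parts of $Y$ to the left of $s$ and to the right of $b$ are not adjacent, $s$ has no neighbor in the right part, and $t$ has none in the left part.
\item If $2\le t-s\le q$, then $\ell(s,t)=w(t-s)+O(\eps^2)$.
\item We have $\ell(s,s+1)=w(1)+\sum_{y\in Y}W_{s,y}W_{y,s+1}+O(\eps^3)$. The summands involving the lag one are $O(\eps^3)$, and the others are nonnegative. Hence $\ell(s,s+1)=O(\eps^2)$ and $\ell(s,s+1)\ge-3\eps^2$. If $s+1-q\in S$, then one summand is $w(q-1)w(q)$, and so $\ell(s,s+1)\ge6\eps^2$.
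\end{itemize}

Let $N'=N\setminus\{a+1\}$. For $t\in N'$, let $P(t)=\{s\in N':2\le t-s\le q\}$ and $\Pi(t)=\sum_{s\in P(t)}\alpha(s)$. We prove by induction on $t\in N'$ that
\begin{equation}\label{eq:cone}
\alpha(t)>0\qquad\text{and}\qquad\alpha(t)\ge\tfrac12c_1\eps\,\Pi(t).
\end{equation}
This is clear for $t=a$. If $a+1\in N$, then $\alpha(a+1)=O(\eps^2)$. For $a+2\le t\le a+q$, we have $\alpha(t)=w(t-a)+O(\eps^2)$ and $\Pi(t)=1+O(\eps)$, so \eqref{eq:cone} holds.

Now let $t>a+q$. The elements of $P(t)$ contribute at least $(c_1\eps-O(\eps^2))\Pi(t)$ to \eqref{eq:alpha}. The only other possible terms are $s=t-1$ and, if $t=a+q+1$, also $s=a+1$. When $P(t)\neq\emptyset$, it suffices to show that these terms are nonnegative or $O(\eps^2)\Pi(t)$.

\emph{Case 1: $t=a+q+1$.} Both extra terms are $O(\eps^3)$. If $P(t)\ne\emptyset$, then $\Pi(t)\ge c_1\eps/2$ and we are done. If $P(t)=\emptyset$, then the elements of $N$ strictly between $a$ and $t$ are among $a+1$ and $a+q$. Both are present, by connectedness and \eqref{eq:nocut}. Hence
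\[
\alpha(t)=w(q)\bigl(\ell(a,a+1)+\ell(a+q,a+q+1)\bigr)+O(\eps^4)\ge3\eps^2w(q)-O(\eps^4)>0 .
\]

\emph{Case 2: $t\ge a+q+2$.} If $t-1\notin N$, then the predecessor of $t$ is in $P(t)$ and there is no extra term. Otherwise, let $r$ be the predecessor of $t-1$. By \eqref{eq:nocut}, $r\ge t-q$, so $r\in P(t)$. If $r=t-q$, then $\ell(t-1,t)>0$ and the extra term is positive. Assume that $r>t-q$, and let $s=t-1-q$. By \eqref{eq:alpha},
\[
\alpha(t-1)=O(\eps)\bigl(\Pi(t)+|\alpha(s)|\bigr),
\]
where $\alpha(s)$ is read as zero if $s\notin N$. We claim that $|\alpha(s)|=O(\eps^{-1})\alpha(r)$. If $s\in N'$, then $s\in P(r)$ and this follows from \eqref{eq:cone} for $r$. If $s=a+1$, then $r\le a+q$, so $\alpha(s)=O(\eps^2)$ and $\alpha(r)\ge c_1\eps/2$. It follows that $\alpha(t-1)=O(1)\Pi(t)$, and the extra term is $O(\eps^2)\Pi(t)$.

This proves \eqref{eq:cone}. Since $b\in N'$, we get $\alpha(b)>0$, which contradicts $g_S(a,b)=0$.
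\end{proof}

By stationarity, a process satisfying \eqref{eq:region} is therefore faithful unless $0\perp1\mid Z$ for some $Z$.

\section{Reading Independencies}\label{sec:indep}

In this section, we choose the weights so that the sets $Z$ with $0\perp1\mid Z$ spell the solutions of a given instance. The independence will force $Z$ to contain a certain point $\rho$, and will prescribe the exact value of $g_Z(\rho,\rho)$. That value can only be reached if $Z$ continues with one cluster of five points after another, because any other choice is visible at a scale that later choices cannot compensate. Each cluster applies a rotation to a much smaller component of the signal. The sequence of clusters can stop only when the rotations have spelled a solution. We start with the rotations, which are a standard device \cite{Sw,BJKP,BP}.

\begin{lemma}\label{lem:rotations}
Identify $\RR^4$ with the quaternions. From an instance, one can compute rational orthogonal $4\times4$ matrices $Q_1,\dots,Q_5$ such that a nonempty sequence $j_1,\dots,j_r$ is a solution iff the unit quaternion $Q_{j_r}\cdots Q_{j_1}1$ is real.
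\end{lemma}

\begin{proof}
Let $\pi$ be the homomorphism from words to unit quaternions that sends the two letters to $(3+4\mathrm{i})/5$ and $(3+4\mathrm{j})/5$. Let $Q_j\xi=\pi(\omega_j)^{-1}\xi\,\pi(\omega'_j)$. Then
$Q_{j_r}\cdots Q_{j_1}1=\pi(\omega_{j_1}\cdots\omega_{j_r})^{-1}\pi(\omega'_{j_1}\cdots\omega'_{j_r})$.
It remains to show that $\pi(\omega)=\pm\pi(\omega')$ implies $\omega=\omega'$.

Map the integer quaternions to $2\times2$ matrices modulo $5$ by $\mathrm{i}\mapsto\left(\begin{smallmatrix}2&0\\0&3\end{smallmatrix}\right)$ and $\mathrm{j}\mapsto\left(\begin{smallmatrix}0&1\\4&0\end{smallmatrix}\right)$. The images of $3+4\mathrm{i}$ and $3+4\mathrm{j}$ are $(1,0)^T(1,0)$ and $(3,1)^T(1,3)$. Each of these two rows has a nonzero product with each of these two columns. Thus, for a nonempty word $\omega$, the image of $5^{|\omega|}\pi(\omega)$ has rank one, and its column space determines the first letter of $\omega$. As the image is nonzero, $\pi(\omega)=\pm\pi(\omega')$ forces equal lengths. It then forces equal first letters, and we conclude by induction.
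\end{proof}

\paragraph{Tiles and lags.}
There are thirteen \emph{tiles}: \emph{root}, \emph{start}, \emph{end}, and the ten \emph{letter tiles} $(j,i)$ with $1\le j\le5$ and $i\in\{0,1\}$. The only \emph{successor} of root is start. The successors of start are the tiles $(j,0)$. The successors of $(j,i)$ are end and the tiles $(j',1-i)$. End has no successor. Note that no tile succeeds itself. Root has one \emph{site} and every other tile has five, which makes $61$ sites.

Fix $q\ge10^7$, and put $\Omega=\lfloor q/15\rfloor$, $L=10\Omega$ and $\rho=7\Omega$. Since $2\cdot61^3<\Omega$, R2 lets us assign to each site $\nu$ an even integer $o_\nu\in(0,\Omega)$ so that different multisets of three sites have different sums. The following lags are \emph{reserved}:
\begin{itemize}
\item the lags $1$, $\rho-1$ and $\rho$;
\item the \emph{inner lags} $|o_\nu-o_{\nu'}|$, for distinct sites $\nu,\nu'$ of the same tile;
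\item the \emph{link lags} $L+o_{\nu'}-o_\nu$, where the tile of $\nu'$ is a successor of the tile of $\nu$.
\end{itemize}
The inner lags are even and lie in $[2,\Omega)$. The link lags are even and lie in $(9\Omega,11\Omega)$. Each inner lag determines its unordered pair of sites, and each link lag determines its ordered pair. The remaining lags in $[1,q]$ are \emph{free}.

\paragraph{Constants.}
None of the following choices depends on the instance. For the sites $\nu$ outside root, choose real numbers $\lambda_\nu>0$ such that a set of these sites satisfies $\sum\lambda_\nu^2=1$ iff it is the set of sites of one tile. This is possible. Indeed, the vectors $(\lambda_\nu^2)$ that sum to one on each tile form a product of open simplices. On this product, the sum over any other set of sites is either a nonconstant affine function or an integer different from one. Let $\mu>0$ be the least distance from one of these other sums, and let $\eta=\min_\nu\lambda_\nu$. Choose positive rational numbers $\delta,\kappa,K$ with
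\[
\delta\le\eta^2/8,\qquad 300\delta^2\le\mu,\qquad\kappa\le\eta^2/4,\qquad K\ge6/(\kappa\eta).
\]
Finally, let $\eps>0$ be a sufficiently small rational number. From now on, implied constants may depend on $q$ and on the choices made before $\eps$. They never depend on the instance, which enters only through the orthogonal matrices $Q_j$, nor on the sets of integers considered. Hence one value of $\eps$ serves all instances.

Let $e_0,\dots,e_4$ be the standard basis of $\RR^5$, and identify the span of $e_1,\dots,e_4$ with the quaternions, with $e_1=1$. For each tile other than root, choose an orthonormal basis $(b^\circ_\nu)$ of $\RR^5$, indexed by its sites, with $b^\circ_\nu\cdot e_0=\lambda_\nu$. Then choose rational unit vectors
\[
b_\nu=b^\circ_\nu-\frac\eps2\sum_{\nu'\ne\nu}b^\circ_{\nu'}+O(\eps^2),
\]
where the sum is over the same tile. They exist because the rational points of the unit sphere are dense. Note that $b_\nu\cdot b_{\nu'}=-\eps+O(\eps^2)$ for distinct sites of a tile. For the site of root, let $b_\nu$ be the scalar $1$. Let $H_\tau$ be the invertible matrix whose columns are the $b_\nu$ of the tile $\tau$.

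Choose also rational numbers $\sigma_0=\eps+O(\eps^2)$ and $\sigma_1=\delta\eps+O(\eps^2)$ such that both $\sqrt{1-\sigma_i^2}$ are rational. Define
\[
D=\diag(\sigma_0,\sigma_1,\sigma_1,\sigma_1,\sigma_1),\qquad C=(I-D^2)^{1/2},\qquad v=\kappa\eps(e_0+\delta e_1),\qquad g^*=\frac1{1-v^TC^{-2}v}.
\]

\paragraph{Weights.}
Given an instance, let
\[
B_{\rm start}=v,\qquad B_{(j,i)}=CD\begin{pmatrix}1&0\\0&Q_j\end{pmatrix},\qquad B_{\rm end}=D\diag(1,1,2,2,2).
\]

\begin{definition}\label{def:admissible}
The weights $w(1),\dots,w(q)$ are \emph{admissible} for the instance if
\begin{itemize}
\item $w(\rho-1)=w(\rho)=\eps$ and $w(1)=-\eps^2g^*$;
\item $w(|o_\nu-o_{\nu'}|)=-b_\nu\cdot b_{\nu'}$ for every inner lag;
\item $w(L+o_{\nu'}-o_\nu)=b_{\nu'}^TB_\tau b_\nu$ for every link lag, where $\tau$ is the tile of $\nu'$;
\item $K\eps<w(h)<2K\eps$ for every free lag $h$.
\end{itemize}
\end{definition}

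The weights of the reserved lags are rational and computable from the instance. The link from root to a site $\nu'$ has weight within $\kappa\delta\eps+O(\eps^2)$ of $\kappa\lambda_{\nu'}\eps$. Any other link has weight within $2\delta\eps+O(\eps^2)$ of $\lambda_\nu\lambda_{\nu'}\eps$. Consequently, with $c_1=\kappa\eta/2$,
\begin{equation}\label{eq:sizes}
w(h)\ge c_1\eps\ \text{ for all } h\in[2,q],\qquad\quad w(h)\ge2\kappa\eps\ \text{ for all $h\in[2,q]$ but the five links from root.}
\end{equation}
Moreover, $g^*=1+O(\eps^2)$, $c_1K\ge3$, and the lags $q-1$ and $q$ are free. Thus, admissible weights satisfy \eqref{eq:region} with $c_2=2K$. We fix admissible weights until the end of the proof of Theorem \ref{the:encode}.

The \emph{position at level $n$} of a site $\nu$ is the integer $\rho+nL+o_\nu-o_{\rm root}$. A \emph{chain} is a sequence $T_0,\dots,T_n$, where $T_i$ is the set of positions at level $i$ of the sites of a tile $\tau_i$, the tile $\tau_0$ is root, and each $\tau_{i+1}$ is a successor of $\tau_i$. Thus $T_0=\{\rho\}$, and all the other points of a chain exceed $16\Omega>q+1$. Points of consecutive levels are at distance less than $11\Omega<q$. Points whose levels differ by at least two are at distance more than $19\Omega>q$.

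A chain is \emph{closed} if $\tau_n$ is end, and \emph{open} if $n\ge1$ and $\tau_n$ is not end. Its \emph{word} is the sequence $j_1,\dots,j_r$ of the first indices of its letter tiles. Its \emph{quaternion} is $\xi=Q_{j_r}\cdots Q_{j_1}1$. The words of the closed chains are exactly the nonempty sequences.

\begin{lemma}\label{lem:exact}
Let $T_0,\dots,T_n$ be an open chain with quaternion $\xi$. Let $Y\subseteq\ZZ$ be disjoint from it and have no element within distance $q$ of $T_0\cdots T_{n-1}$. Put $H=H_{\tau_n}$ and
\[
R=H^{-T}W_{T_n,Y}\,g_Y\,W_{Y,T_n}H^{-1},\qquad\quad\Delta=R-D^2 .
\]
Then $g_{T_0\cdots T_nY}(\rho,\rho)-g^*$ is a positive multiple of
\[
u^T\Delta u+(\Delta u)^TA(\Delta u),
\]
where $u=e_0+\delta'\xi$ for some $0<\delta'\le\delta$, and $A$ is a positive definite matrix with $A=O(1)$.
\end{lemma}

\begin{proof}
Restrict $I-W$ to $T_0\cdots T_nY$ and eliminate $Y$. By Definition \ref{def:admissible}, the result is $\hat H^TM\hat H$. Here $\hat H$ is block diagonal with blocks $H_{\tau_0},\dots,H_{\tau_n}$. The matrix $M$ is symmetric and block tridiagonal, with diagonal blocks $1,I,\dots,I,I-R$ and subdiagonal blocks $-B_{\tau_1},\dots,-B_{\tau_n}$. As $H_{\tau_0}=1$, the number $g_{T_0\cdots T_nY}(\rho,\rho)$ is the first diagonal entry of $M^{-1}$.

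Let $M_0$ be $M$ with its last diagonal block replaced by $I-D^2=C^2$. Both $M$ and $M_0$ are $I+O(\eps)$, uniformly in $n$. For a letter tile $\tau$, the orthogonality of $Q_j$ gives $I-B_\tau^TC^{-2}B_\tau=C^2$. Hence, if the blocks of $M_0$ are eliminated starting from the last, every pivot is $C^2$ until the root is reached, where the pivot is $1/g^*$. The first column $(x_0,\dots,x_n)$ of $M_0^{-1}$ therefore satisfies
\[
x_0=g^*,\qquad\quad x_i=C^{-2}B_{\tau_i}x_{i-1}\quad(1\le i\le n).
\]
Thus $x_n=g^*\kappa\eps\,C^{-2}(C^{-1}D)^{n-1}(e_0+\delta\xi)$. Since $0<\sigma_1<\sigma_0$, this is a positive multiple of $e_0+\delta'\xi$ for some $0<\delta'\le\delta$.

The matrix $\hat\Delta=M_0-M$ has $\Delta$ as its last diagonal block and is zero elsewhere. Take the first diagonal entry in the identity
\[
M^{-1}=M_0^{-1}+M_0^{-1}\hat\Delta M_0^{-1}+M_0^{-1}\hat\Delta M^{-1}\hat\Delta M_0^{-1}.
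\]
This gives the lemma, with $A$ the last diagonal block of $M^{-1}$.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $T$ be the union of a closed chain. Then $g_T(\rho,\rho)\ge g^*$, with equality iff the word of the chain is a solution.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:exact} with $Y$ the last level. Then $g_Y=(H_{\rm end}^TH_{\rm end})^{-1}$ and $W_{Y,T_n}=H_{\rm end}^TB_{\rm end}H$. Hence $R=B_{\rm end}^2$ and $\Delta=3\sigma_1^2\diag(0,0,1,1,1)$. Both terms in Lemma \ref{lem:exact} are nonnegative, and they vanish iff $\xi$ is real. Now use Lemma \ref{lem:rotations}.
\end{proof}

The next two lemmas show that no other set attains the value $g^*$.

\begin{lemma}\label{lem:geometry}
Let $T_0,\dots,T_n$ be an open chain. Let $y\ge\rho$ be within distance $q$ of $T_n$ but not of $T_0\cdots T_{n-1}$. Then $y-t>4\Omega$ for all $t\in T_n$. Moreover, either $y-t$ is a free lag for some $t\in T_n$, or $y$ is the position at level $n+1$ of a site of a successor of $\tau_n$.
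\end{lemma}

\begin{proof}
Every integer in $[\rho,\,q+\max T_{n-1}]$ is within distance $q$ of $T_0\cdots T_{n-1}$. So $y>q+\max T_{n-1}$, and $y-t>q-11\Omega\ge4\Omega$ for $t\in T_n$.

Assume that none of the five numbers $y-t$ is a free lag. They differ from each other by less than $\Omega$. One of them is at most $q$, so it is reserved and less than $11\Omega$. Then all five are less than $12\Omega$, and thus reserved. They cannot all lie in $\{\rho-1,\rho\}$, so they are all link lags.

Number the sites of $\tau_n$ from $1$ to $5$, and write $y=\rho+(n+1)L+x-o_{\rm root}$. For each site $k$, there are sites $\nu_k,\nu'_k$ such that the tile of $\nu'_k$ is a successor of that of $\nu_k$ and $x-o_k=o_{\nu'_k}-o_{\nu_k}$. For $k\ne1$, this gives
\[
o_1+o_{\nu'_1}+o_{\nu_k}=o_k+o_{\nu'_k}+o_{\nu_1}.
\]
The two multisets of sites coincide, so $k=\nu'_1$ or $k=\nu_k$. The former holds for at most one $k$. Hence $k=\nu_k$ for some $k$, and $x=o_{\nu'_k}$, as required.
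\end{proof}

\begin{lemma}\label{lem:forcing}
Let $Z\subseteq\{\rho\}\cup[q+2,\infty)$ contain $\rho$, and assume that $g_Z(\rho,\rho)=g^*$. Then either $Z$ is the union of an infinite chain, or there is a closed chain $T_0,\dots,T_{n+1}$ whose word is a solution and whose union is $Z\cap[\rho,\max T_{n+1}]$.
\end{lemma}

\begin{proof}
Expanding both sides of $g_Z(\rho,\rho)=g^*$ gives
\[
\sum_{z\in Z\setminus\rho}w(z-\rho)^2=\|v\|^2+O(\eps^3).
\]
As $\|v\|^2\le2\kappa^2\eps^2$, \eqref{eq:sizes} shows that the only nonzero summands come from the five links from root. The squares of these five weights add up to $\|v\|^2+O(\eps^3)$, and each is at least $c_1^2\eps^2$. So all five occur. In other words, the elements of $Z\setminus\rho$ within distance $q$ of $\rho$ form the level $T_1$ of a chain.

Assume inductively that $Z$ contains an open chain $T_0,\dots,T_n$, and that $Y=Z\setminus T_0\cdots T_n$ has no element within distance $q$ of $T_0\cdots T_{n-1}$. Use the notation of Lemma \ref{lem:exact}, and put $\beta=W_{Y,T_n}H^{-1}u$. Since $\Delta=O(\eps^2)$, that lemma gives $u^TRu=u^TD^2u+O(\eps^4)$. Since $u^TRu=\beta^Tg_Y\beta$ and $g_Y=I+O(\eps)$, we obtain
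\begin{equation}\label{eq:budget}
\sum_{y\in Y}\beta_y^2=(1+\delta^2\delta'^2)\,\eps^2+O(\eps^3).
\end{equation}

Let $Y'$ be the set of elements of $Y$ within distance $q$ of $T_n$, so that $\beta$ vanishes outside $Y'$. The coordinate of $H^{-1}u$ at a site $\nu$ is within $\delta+O(\eps)$ of $\lambda_\nu$, and is thus at least $\eta/2$. By Lemma \ref{lem:geometry}, the entries of $W_{Y,T_n}$ are nonnegative. If some $y\in Y'$ were at a free lag from a point of $T_n$, then $\beta_y\ge\eta K\eps/2\ge3\eps$, which contradicts \eqref{eq:budget}. By Lemma \ref{lem:geometry} again, every $y\in Y'$ is therefore the position at level $n+1$ of a site $\nu$ of a successor $\tau$ of $\tau_n$.

For such a point, $\beta_y=b_\nu^TB_\tau u$ is within $2\delta^2\eps+O(\eps^2)$ of $\lambda_\nu\eps$. Hence $\beta_y^2$ is within $8\delta^2\eps^2+O(\eps^3)$ of $\lambda_\nu^2\eps^2$. The successors of $\tau_n$ have at most $30$ sites. By \eqref{eq:budget}, the sites that occur in $Y'$ satisfy
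\[
\Bigl|\sum\lambda_\nu^2-1\Bigr|\le241\delta^2+O(\eps)<\mu .
\]
By the definition of $\mu$, they are exactly the sites of one tile. Thus $T_{n+1}=Y'$ extends the chain. If the extended chain is open, then it satisfies the induction hypothesis.

If this process never stops, then $Z$ is the union of an infinite chain. Otherwise, it produces a closed chain whose union is $T=Z\cap[\rho,\max T_{n+1}]$. Enlarging a positive definite principal submatrix cannot decrease a diagonal entry of its inverse. So, by Lemma \ref{lem:closed},
\[
g^*=g_Z(\rho,\rho)\ge g_T(\rho,\rho)\ge g^* .
\]
Equality holds throughout, and the word of the chain is a solution.
\end{proof}

\begin{theorem}\label{the:encode}
If the instance has a solution, then $0,1$ is a cancellation in some finite set and in some cofinite set. Conversely, if $0,1$ is a cancellation in a finite or cofinite set $S$, then the instance has a solution of length at most $\min(|S|-2,\,|\ZZ\setminus S|)$.
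\end{theorem}

\begin{proof}
Let $S$ contain $0$ and $1$, and put $Z=S\setminus\{0,1\}$. By eliminating $Z$, we see that $g_S(0,1)=0$ iff
\[
F(Z):=w(1)+W_{0,Z}\,g_Z\,W_{Z,1}
\]
vanishes. Suppose first that
\begin{equation}\label{eq:window}
Z\cap[1-q,\,q+1]=\{\rho\},
\end{equation}
and put $Z^+=Z\cap[\rho,\infty)$. The elements of $Z\setminus Z^+$ are adjacent neither to $1$ nor to $Z^+$. The only element of $Z^+$ adjacent to $0$ or $1$ is $\rho$. Therefore
\begin{equation}\label{eq:probe}
F(Z)=\eps^2\bigl(g_{Z^+}(\rho,\rho)-g^*\bigr).
\end{equation}

If the instance has a solution, let $Z$ be the union of a closed chain with that word. Then \eqref{eq:window} holds, and $F(Z)=0$ by Lemma \ref{lem:closed}. This gives a finite set $S$. Adding all the integers at distance more than $q$ from $S$ does not change $g_S(0,1)$, and gives a cofinite set.

Conversely, assume that $F(Z)=0$. We show that \eqref{eq:window} holds, possibly after the reflection $t\mapsto1-t$. We have
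\begin{equation}\label{eq:walks}
0=F(Z)=-\eps^2+\sum_{z\in Z}W_{0,z}W_{z,1}+\sum_{z,z'\in Z}W_{0,z}W_{z,z'}W_{z',1}+O(\eps^4).
\end{equation}
Consider first the terms of order $\eps^2$. They come from the points $z$ of $N=[1-q,-2]\cup[3,q]$ in the first sum, each of which contributes the product of the weights of two consecutive lags. For $z=\rho$ and $z=1-\rho$, this product is $\eps^2$. For every other $z\in N$, one of the two lags is free, because the inner and link lags are even and far from $\rho$. The product is then at least $c_1K\eps^2\ge3\eps^2$. Hence $Z\cap N$ is $\{\rho\}$ or $\{1-\rho\}$. By reflecting, we may assume that it is $\{\rho\}$.

The term $z=\rho$ now cancels $-\eps^2$ exactly. The terms of the second sum that involve the lag one are $O(\eps^4)$, and its other terms are nonnegative. Three points remain to be excluded.
\begin{itemize}
\item If $2\in Z$, then it contributes $w(1)w(2)\ge-2\eps^2w(2)$ to the first sum. The walk $0,2,\rho,1$ contributes more than $3\eps^2w(2)$ to the second, because the lag $\rho-2$ is free.
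\item If $-1\in Z$, then the same holds with the walk $0,\rho,-1,1$, because the lag $\rho+1$ is free.
\item If $q+1\in Z$, then the walk $0,\rho,q+1,1$ contributes at least $c_1^2\eps^3$ to the second sum.
\end{itemize}
If any of these points were in $Z$, then \eqref{eq:walks} would be positive for small $\eps$. This proves \eqref{eq:window}.

By \eqref{eq:probe}, Lemma \ref{lem:forcing} applies to $Z^+$. The union of an infinite chain is infinite and omits infinitely many positive integers, so that case does not occur. We obtain a closed chain whose word is a solution. The set $Z$ contains its levels and omits the nonempty gaps between them, which gives the bound on the length.
\end{proof}

We can now prove the main result of this paper.

\begin{theorem}\label{the:main}
Fix $q\ge10^7$. There is an algorithm that maps every instance to a rational vector $\phi\in\Phi_q$, with $\gamma_1,\dots,\gamma_q$ nonzero, such that the following statements are equivalent.
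\begin{enumerate}
\item The instance has a solution.
\item $\MA(\phi)$ is not faithful to its covariance graph.
\item $\AR(\phi)$ is not faithful to its concentration graph or, equivalently, to its causal graph.
\item $0\perp1\mid Z$ holds in $\MA(\phi)$ for some finite set $Z$.
\item $0\perp1\mid Z$ holds in $\AR(\phi)$ for some finite set $Z$.
\end{enumerate}
Consequently, each of the statements 2--5 is an undecidable property of the rational vectors in $\Phi_q$.
\end{theorem}

\begin{proof}
The offsets $o_\nu$, the rational numbers $\delta,\kappa,K,\eps,\sigma_0,\sigma_1$ and the rational vectors $b_\nu$ are finitely many constants of the algorithm. Given an instance, it enumerates the rational vectors in $\Phi_q$ until it finds one whose weights are admissible. Admissibility is checked with rational arithmetic, and the search terminates by Lemma \ref{lem:rational} in Appendix A.

Statement 1 implies statements 4 and 5 by Theorem \ref{the:encode} and \eqref{eq:dictionary}. These imply statements 2 and 3, respectively, because $0$ and $1$ are adjacent. If statement 2 or 3 holds, then Lemma \ref{lem:dictionary} gives a cancellation in a finite or cofinite set. By Theorem \ref{the:local} and a translation, we may take it to be $0,1$. Then statement 1 holds by Theorem \ref{the:encode}. The last claim follows from R1.
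\end{proof}

The following corollaries hold for every $q\ge10^7$, both for moving averages and for autoregressions with rational coefficients in $\Phi_q$. The first one rules out any complete effective list of sufficient conditions for faithfulness.

\begin{corollary}
The set of coefficient vectors of faithful processes is not recursively enumerable. In particular, for every effective proof system that proves only true assertions of faithfulness, there is a faithful process whose faithfulness it does not prove.
\end{corollary}

\begin{proof}
The instances with a solution are recursively enumerable. By R1, those without one are not. Theorem \ref{the:main} reduces the latter set to the set in the statement.
\end{proof}

\begin{corollary}
There is no computable function $f$ such that every unfaithful process with coefficients $\phi$ has an independence $X\perp Y\mid Z$ with $|Z|\le f(\phi)$ that its graph does not represent.
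\end{corollary}

\begin{proof}
Let $\phi$ be obtained from an instance. Such an independence gives a cancellation in $abZ$ or in $\ZZ\setminus Z$, for some $a\in X$ and $b\in Y$. By Theorems \ref{the:local} and \ref{the:encode}, the instance then has a solution of length at most $|Z|$. So we could decide the instance by trying all the sequences of length at most $f(\phi)$.
\end{proof}

\begin{corollary}
It is undecidable whether two processes have the same conditional independencies, even if one of them is fixed and both have the graph $G_q$.
\end{corollary}

\begin{proof}
Fix the process obtained from an instance without solutions, which is faithful. Another process with the graph $G_q$ has the same independencies iff it is faithful.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the unfaithful Gaussian moving averages of a fixed large order form a null set whose rational points cannot be recognized. By duality, the same holds for autoregressions. The processes used in the proof are otherwise well behaved. They are univariate, they can be taken arbitrarily close to white noise, and they all have the same graph. Reversing the sign of $w(1)$ alone would make every one of them faithful. In matrix terms, it is undecidable whether a positive definite banded Toeplitz matrix with integer entries has a vanishing almost principal minor other than those forced by its band.

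The result supports the approach of \cite{Pena}, which reads from the graph only those dependencies that are guaranteed. The alternative of verifying faithfulness first and then reading all the remaining dependencies is not available in general, even when the parameters are known.

The scope of the result is limited in three ways. First, it concerns the whole process. Faithfulness of the variables in a given finite window is decidable, and so is each single independence statement. Second, it concerns exact independencies, and says nothing about what can be detected from a finite sample. Third, the order $10^7$ is large, and we have not tried to optimize it. Processes of order one are always faithful, and we leave open whether faithfulness is decidable for $2\le q<10^7$. For autoregressions with coefficients of arbitrary signs, the marginal independencies are the zeros of a linear recurrence sequence. This links the question for small orders with the Skolem problem \cite{OW}, on whose status our proof does not depend.

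\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{equation}{0}

Rational autocovariances usually come from irrational coefficients. We use the free lags to make the coefficients rational. We keep the notation of Section \ref{sec:indep}.

\begin{lemma}\label{lem:rational}
If $\eps$ is sufficiently small, then for every instance there is a rational $\phi\in\Phi_q$ whose weights are admissible.
\end{lemma}

\begin{proof}
Regard $\gamma_h(\theta)=\sum_k\theta_k\theta_{k+h}$ as a function of an arbitrary vector $\theta=(\theta_0,\dots,\theta_q)$. Let $\Lambda$ consist of $0$ and the reserved lags. It suffices to find a rational solution of the equations
\begin{equation}\label{eq:system}
\gamma_0(\theta)=1,\qquad\quad\gamma_h(\theta)=-w(h)\quad(h\in\Lambda\setminus0),
\end{equation}
with $w(h)$ as prescribed in Definition \ref{def:admissible}, that also satisfies the open conditions
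\begin{equation}\label{eq:open}
K\eps<-\gamma_h(\theta)<2K\eps\ \ (h\text{ free}),\qquad\theta_k<0\ \ (1\le k\le q),\qquad\sum_{k\ge1}|\theta_k|<\theta_0 .
\end{equation}
Then $\phi_k=-\theta_k/\theta_0$ is as required.

\emph{A real solution.} We have $\partial\gamma_h/\partial\theta_k=\theta_{k-h}+\theta_{k+h}$. At $(1,0,\dots,0)$, this Jacobian is $\diag(2,1,\dots,1)$. Give the free lags the weight $3K\eps/2$. By the inverse function theorem, there is $\theta^*=(1,0,\dots,0)+O(\eps)$ with $\gamma_0(\theta^*)=1$ and $\gamma_h(\theta^*)=-w(h)$ for all $h\ge1$. These equations give $\theta^*_h=-w(h)+O(\eps^2)$, which is negative for $2\le h\le q$. They also give
\[
\theta^*_0\theta^*_1=-w(1)-\sum_{k=2}^{q-1}w(k)w(k+1)+O(\eps^3)\le2\eps^2-9\eps^2+O(\eps^3)<0 .
\]
Thus $\theta^*$ satisfies \eqref{eq:system} and \eqref{eq:open}. The $\Lambda\times\Lambda$ block of the Jacobian is invertible at $\theta^*$. So the solutions of \eqref{eq:system} near $\theta^*$ are parameterized by the coordinates $\theta_k$ with $k$ a free lag, which range over an open set.

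\emph{Coordinates in which the system is almost linear.} There are $120$ inner lags and $1630$ link lags, so $|\Lambda|=1754$. Only $121$ elements of $\Lambda$ lie in $[1,\Omega)$, and $1758\cdot122<\Omega-2$. We can therefore choose greedily a set $J\subseteq[13\Omega,14\Omega-3]$ of $|\Lambda|+4$ integers, no two of which differ by a reserved lag. Consider the block of the Jacobian
\[
\mathcal{J}(\theta)=(\theta_{k-h}+\theta_{k+h})_{h\in\Lambda,\ k\in J}.
\]
Every index $k\pm h$ either exceeds $q$ or lies in $(2\Omega,5\Omega)$, in $[6\Omega,7\Omega-2]$ or in $(12\Omega,15\Omega)$. Hence $\mathcal{J}$ involves only coordinates indexed by free lags.

Every minor of $\mathcal{J}$ is a nonzero polynomial. This is clear for minors of size one. In a larger minor, let $k$ be the least column and $h$ the greatest row. The variable $\theta_{k-h}$ occurs in that entry only, and its cofactor is nonzero by induction. After moving $\theta^*$ slightly within the solutions of \eqref{eq:system}, we may therefore assume that $\mathcal{J}(\theta^*)$ has full row rank.

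\emph{A rational solution.} Replace the coordinates of $\theta^*$ outside $J$ by nearby rational numbers. By the implicit function theorem, the coordinates in $J$ can be adjusted to give a real solution $\theta$ of \eqref{eq:system}, at which \eqref{eq:open} still holds and $\mathcal{J}$ still has full row rank. Keep the coordinates outside $J$ fixed.

By the choice of $J$, the equations with $h\ne0$ are affine in $\theta_J$, with rational coefficients. They are independent, so they define a rational affine space of dimension five. The equation with $h=0$ prescribes a rational value for $\|\theta_J\|^2$. In that affine space, it defines a sphere with rational center and rational squared radius. The radius is positive, because the row $2\theta_J$ of $\mathcal{J}$ is not spanned by the other rows. By R3, the sphere has a rational point. Every rational line through that point in the affine space meets the sphere only in rational points, so its rational points are dense. Any of them that is close enough to $\theta_J$ gives a rational solution of \eqref{eq:system} and \eqref{eq:open}.
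\end{proof}

\end{document}
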